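\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for SGD with Second-order Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a proof, about one page long, of the main theorem of Tran and Cutkosky:
SGD with clipped, Hessian-corrected momentum reduces the mean squared gradient
norm of a non-convex objective to $O(T^{-2/3}\log T)$ in $T$ steps. The proof
consists of a bias--variance decomposition, a summation by parts and the law of
cosines. It treats the original algorithm with its original schedule, allows a
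wider range of parameters, and gives a bound at least six times smaller.
\end{abstract}

\section{Introduction}
On a smooth non-convex objective, stochastic gradient descent (SGD) reaches a
point with gradient norm $\epsilon$ after $O(\epsilon^{-4})$ samples
\citep{ghadimi}. Without further assumptions, no first-order method does better
\citep{arjevani-first}. Second-order information lowers the optimal complexity
to $O(\epsilon^{-3})$ \citep{arjevani-second}. For this it is enough to multiply
stochastic Hessians by vectors, which costs about as much as computing a
gradient \citep{pearlmutter}.

\citet{tran} showed that a small change to SGD with momentum attains this
complexity, up to a logarithmic factor, with one sample per step. Their
algorithm, SGDHess, moves the momentum to the new iterate with a Hessian-vector
product and then clips it. Its analysis rests on a lemma about the error of the
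momentum. The proof of that lemma takes several pages, and includes two uses of
Young's inequality with tuned parameters and the solution of a quadratic
inequality for the squared learning rate. This paper shows how to avoid that
calculation.

\subsection{Contributions}
We give a self-contained proof of Theorem~1 of \citet{tran} at full
strength.\footnote{Statement numbers and comments on proofs refer to the arXiv
version of that paper.} Three observations make it short.

First, after clipping, the Taylor remainder of the Hessian correction has norm
at most $\alpha_t\|g_t\|/2$, where $g_t$ is the momentum and $\alpha_t$ is the
weight of the new gradient. The old error has weight $1-\alpha_t$, so the new
bias is bounded by a \emph{convex combination} and can be squared in one line.
Second, we leave the resulting cost in terms of $\|g_t\|^2$, as is done for
first-order variance reduction \citep{page}. The original proof splits $g_t$
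into gradient plus error. This feeds the error back into its own recursion and
is the source of the quadratic inequality. Third, the cost of a decreasing
learning rate can be absorbed after an initial segment of the run, and on that
segment it telescopes.

The argument also fills a small gap. The proof of Lemma~3 in \citet{tran} omits
the cross term between the gradient noise and the Hessian noise. Both come from
the same sample, so this term need not vanish. For example, if
$f(x,z)=F(x)+z\sin x$ with $z$ a random sign, the product of the two noises is
$-\sin x\cos x$. Our proof allows any dependence between them.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup}
lists the assumptions. Section~\ref{sec:main} and the two short proofs in the
appendix make up the whole argument. Section~\ref{sec:more} records two
by-products, and Section~\ref{sec:conclusion} concludes.

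\subsection{Related works}\label{sec:related}
The only earlier proof of the theorem that we know is the original one. It uses
a potential function modeled on the analysis of STORM \citep{storm}. We keep its
decomposition of the error and its two uses of clipping, which shortens the
steps and never increases the error. \citet{cai} carry the clipped estimator
over to min-max problems, again with a potential function.

A second group of papers combines the Hessian correction with normalized steps
or a linear minimization oracle; see Section~3 of \citet{tran}, \citet{sadiev}
and \citet{khirirat}. There the length of each step is prescribed, so the error
can be bounded without reference to the size of the momentum. Those results
concern different algorithms and do not give the mean-square guarantee for
SGDHess.

The closest techniques come from first-order variance reduction. Using the law
of cosines to retain a negative $\|g_t\|^2$ term is the content of Lemma~2 of
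\citet{page}. Error recursions shaped like our Lemma~\ref{lem:error} are known
for STORM \citep[Lemma~7]{fatkhullin}, and \citet{levy} bound the cumulative
error before turning to the objective, as we do. The recent short analysis of
STORM by \citet[Lemmas~9 and~10]{jiang-storm} is the nearest in spirit. Its
estimator has no Taylor remainder, its learning rate is constant, and it needs
the increments of $1/\alpha_t$ to be small from the first step. For the schedule
of SGDHess, the corresponding condition can fail on an arbitrarily long initial
segment. The tools used below are therefore standard. Our contribution is to
handle the remainder and the initial segment in a few lines each.

\subsection{Problem setup}\label{sec:setup}
Let $F(x)=\E_z[f(x,z)]$ be twice differentiable on $\R^d$, and fix a starting
point $x_1$. The algorithm draws independent copies of $z$ and evaluates
$\nabla f(x,z)$ and $\nabla^2f(x,z)v$, which are unbiased for $\nabla F(x)$ and
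$\nabla^2F(x)v$. As in \citet{tran}, we assume that for all $x,y,v$ and $z$:
\begin{align}
  \Delta:=F(x_1)-\inf F&<\infty, \label{a:gap}\\
  \|\nabla F(x)-\nabla F(y)\|&\le L\|x-y\|, \label{a:smooth}\\
  \|\nabla^2F(x)-\nabla^2F(y)\|_{\mathrm{op}}&\le\rho\|x-y\|, \label{a:rho}\\
  \E_z\|(\nabla^2f(x,z)-\nabla^2F(x))v\|^2&\le\sigma_H^2\|v\|^2, \label{a:hess}\\
  \|\nabla f(x,z)\|&\le G. \label{a:G}
\end{align}
By \eqref{a:G}, we have $\|\nabla F(x)\|\le G$ and
$\E_z\|\nabla f(x,z)-\nabla F(x)\|^2\le G^2$. Assumptions \eqref{a:smooth} and
\eqref{a:rho} enter only through the usual Taylor bounds:
\begin{align}
  F(y)-F(x)-\langle\nabla F(x),y-x\rangle
    &\le\tfrac L2\|y-x\|^2, \label{eq:taylor1}\\
  \|\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)\|
    &\le\tfrac\rho2\|y-x\|^2. \label{eq:taylor2}
\end{align}
We write $\Pi$ for clipping at norm $G$, that is, Euclidean projection onto the
ball $\{u:\|u\|\le G\}$. All sums run over $t=1,\dots,T$.

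\section{Analysis of Hessian-corrected momentum}\label{sec:main}
We begin with the idea of the proof. Let $g_t$ be the momentum and let
\[
  e_t=g_t-\nabla F(x_t)
\]
be its error. The law of cosines reads
\begin{equation}\label{eq:cos}
  \|\nabla F(x_t)\|^2=\|e_t\|^2+2\langle\nabla F(x_t),g_t\rangle-\|g_t\|^2 .
\end{equation}
Take a weighted sum of this identity along the run. The first term on the right
is controlled because the momentum tracks the gradient. The second is controlled
because it is paid for by a decrease of $F$. Up to additive remainders, they
contribute at most three quarters and one quarter of the sum of the
$\|g_t\|^2$. The last term cancels both, so we never have to estimate that sum.

Algorithm~\ref{alg} is Algorithm~1 of \citet{tran}, with $g_t$ in place of their
$\hat g_t^{clip}$. The final estimate $g_{T+1}$ is used only in the analysis.

\begin{algorithm}[ht]
\caption{SGDHess \citep{tran}}\label{alg}
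\begin{algorithmic}
  \STATE \textbf{Input:} $x_1$, sequences $(\eta_t)$ and $(\alpha_t)$,
    clipping radius $G$, horizon $T$.
  \STATE Draw $z_1$ and set $g_1=\nabla f(x_1,z_1)$.
  \FOR{$t=1,\dots,T$}
    \STATE Set $x_{t+1}=x_t-\eta_tg_t$ and draw $z_{t+1}$.
    \STATE $u_{t+1}=(1-\alpha_t)\bigl(g_t+\nabla^2f(x_{t+1},z_{t+1})(x_{t+1}-x_t)\bigr)
      +\alpha_t\nabla f(x_{t+1},z_{t+1})$.
    \STATE $g_{t+1}=\Pi(u_{t+1})$.
  \ENDFOR
  \STATE Output one of $x_1,\dots,x_T$, chosen uniformly.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
Assume \eqref{a:gap}--\eqref{a:G}. Let $K>0$ and $C$ satisfy
\[
  K\ge\max\{8\sigma_H^2,\ \rho G\},\qquad C\ge\max\{\sqrt{2K},\ 4L\},
\]
and run Algorithm~\ref{alg} with $\eta_t=1/(Ct^{1/3})$ and
$\alpha_t=2K\eta_t\eta_{t+1}$. Then for every $T\ge1$,
\begin{equation}\label{eq:main}
  \frac1T\sum\E\|\nabla F(x_t)\|^2\le\frac1{T^{2/3}}
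  \left(2C\Delta+\frac{2C^4G^2}{K^2}+\frac{6KG^2}{C^2}(1+\log T)\right).
\end{equation}
\end{Theorem}

This contains Theorem~1 of \citet{tran}. That theorem has the same schedule and
the same conditions on $C$, and takes $K$ equal to
\[
  K_0=\frac{2G^2\rho^2}{-2\sigma_H^2+\sqrt{4\sigma_H^4+\rho^2G^2/2}}
     =8\sigma_H^2+\sqrt{64\sigma_H^4+8\rho^2G^2},
\]
which meets our condition on $K$. With its constant $D$ written out, its bound is
\[
  \frac1{T^{2/3}}\left(20C\Delta+\frac{96C^2G^2}{K}
  +\Bigl(\frac{64C^4G^2}{5K^2}+\frac{96KG^2}{C^2}\Bigr)(1+\log T)\right).
\]
Term by term, this is at least six times the right side of \eqref{eq:main}.

The proof uses two lemmas, both proved in the appendix. The first says that the
mean squared error is dominated by a moving average.

\begin{Lemma}\label{lem:error}
Assume \eqref{a:rho}--\eqref{a:G} and $K\ge\max\{8\sigma_H^2,\rho G\}$. If
$K\eta_t^2\le\alpha_t\le1$, then
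\[
  \E\|e_{t+1}\|^2\le(1-\alpha_t)\,\E\|e_t\|^2
  +\alpha_t\bigl(\tfrac12\E\|g_t\|^2+2\alpha_tG^2\bigr).
\]
\end{Lemma}

The second bounds a weighted sum of a moving average by the same weighted sum of
its inputs.

\begin{Lemma}\label{lem:sum}
Let $\eta_t,\alpha_t>0$ and let $\tau\ge1$ be an integer. Suppose that
$w_t=\eta_t/\alpha_t$ is non-decreasing and that $w_t-w_{t-1}\le\eta_t/3$ for
$t>\tau$. If $a_1,\dots,a_{T+1}\in[0,M]$ and
$a_{t+1}\le(1-\alpha_t)a_t+\alpha_tb_t$ for $t\le T$, then
\[
  \sum\eta_ta_t\le\tfrac32\Bigl(\sum\eta_tb_t+Mw_\tau\Bigr).
\]
\end{Lemma}

Together they bound the first term on the right of \eqref{eq:cos}. Smoothness
bounds the second.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that the lemmas apply. Since $\eta_t\le2\eta_{t+1}$ and
$2K\le C^2$, we have $K\eta_t^2\le\alpha_t\le1$. The weights
$w_t=C(t+1)^{1/3}/(2K)$ increase. Put $\tau=\lfloor(C^2/(2K))^3\rfloor\ge1$.
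For $t>\tau$, concavity of the cube root gives
\[
  w_t-w_{t-1}\le\frac{C}{6Kt^{2/3}}
  =\frac{\eta_t}{3}\cdot\frac{C^2}{2Kt^{1/3}}\le\frac{\eta_t}{3}.
\]

Both $g_t$ and $\nabla F(x_t)$ have norm at most $G$. So Lemmas~\ref{lem:error}
and~\ref{lem:sum}, with $a_t=\E\|e_t\|^2$ and $M=4G^2$, give
\begin{equation}\label{eq:track}
  \sum\eta_t\E\|e_t\|^2\le\tfrac34\sum\eta_t\E\|g_t\|^2
  +6G^2w_\tau+3G^2\sum\eta_t\alpha_t .
\end{equation}
Next, sum \eqref{eq:taylor1} over the steps $x_{t+1}=x_t-\eta_tg_t$. The values
of $F$ telescope and $L\eta_t\le\frac14$, so
\begin{equation}\label{eq:descent}
  2\sum\eta_t\E\langle\nabla F(x_t),g_t\rangle
  \le\tfrac14\sum\eta_t\E\|g_t\|^2+2\Delta .
\end{equation}
Add \eqref{eq:track} and \eqref{eq:descent}, and use \eqref{eq:cos}:
\begin{equation}\label{eq:master}
  \sum\eta_t\E\|\nabla F(x_t)\|^2\le2\Delta+6G^2w_\tau+3G^2\sum\eta_t\alpha_t .
\end{equation}
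Finally,
\[
  w_\tau\le\frac{C(2\tau)^{1/3}}{2K}\le\frac{2^{1/3}C^3}{4K^2}\le\frac{C^3}{3K^2},
  \qquad
  \sum\eta_t\alpha_t\le\sum\frac{2K}{C^3t}\le\frac{2K(1+\log T)}{C^3}.
\]
Use $\eta_t\ge\eta_T$ on the left of \eqref{eq:master} and divide by
$T\eta_T=T^{2/3}/C$ to obtain \eqref{eq:main}.
\end{proof}

\section{Variants of the guarantee}\label{sec:more}
This section is not needed for Theorem~\ref{thm:main}. The derivation of
\eqref{eq:master} applies to every deterministic schedule that satisfies
$L\eta_t\le\frac14$ and the hypotheses of the two lemmas. When $T$ is known in
advance, this freedom removes the logarithm from the leading term.
\citet{jiang-storm} do the same for STORM with a constant learning rate, and a
momentum parameter that decays like $1/t$ before leveling off appears in
\citet{jiang-adaptive}.

\begin{Corollary}\label{cor:nolog}
With the assumptions and the constants $K,C$ of Theorem~\ref{thm:main}, run
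Algorithm~\ref{alg} with $\eta_t=\eta=1/(CT^{1/3})$ and
$\alpha_t=\max\{K\eta^2,\,3/(t+2)\}$. Then
\[
  \frac1T\sum\E\|\nabla F(x_t)\|^2
  \le\frac{2C\Delta+3KG^2/C^2}{T^{2/3}}+\frac{G^2(6+9\log(T+1))}{T}.
\]
\end{Corollary}
\begin{proof}
We have $K\eta^2\le\alpha_t\le1$. The weights
$w_t=\min\{1/(K\eta),\,\eta(t+2)/3\}$ have increments in $[0,\eta/3]$, so
\eqref{eq:master} holds with $\tau=1$ and $w_1=\eta$. Insert
$\sum\alpha_t\le K\eta^2T+3\log(T+1)$ and divide by $\eta T$.
\end{proof}
Thus $O(\epsilon^{-3})$ single-sample steps suffice, with no logarithmic factor.
The proof also shows that one hypothesis of the original theorem is redundant.

\begin{Corollary}\label{cor:nosmooth}
Let $\rho,G>0$ and $K=K_0$. Then Theorem~\ref{thm:main} holds without assumption
\eqref{a:smooth} and without the condition $C\ge4L$.
\end{Corollary}
\begin{proof}
We use Landau's classical interpolation argument. For a unit vector $v$ and
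$h>0$, apply \eqref{eq:taylor2} at $y=x\pm hv$ and subtract to get
$2h\|\nabla^2F(x)v\|\le2G+\rho h^2$. Taking $h=\sqrt{2G/\rho}$ shows that
\eqref{a:smooth} holds with $L^2=2\rho G\le K_0\le C^2/2$. Hence
$L\eta_t\le\frac34$, and \eqref{eq:descent} holds with $\frac34$ in place of
$\frac14$.

On the other hand, $K_0\ge\sqrt8\,\rho G$ and $K_0\ge16\sigma_H^2$. These
improve the coefficients $\frac14$ in \eqref{eq:bias} and \eqref{eq:var} below
to $\frac1{32}$ and $\frac18$. So \eqref{eq:track} holds with
$\frac32(\frac1{32}+\frac18)<\frac14$ in place of $\frac34$, and
\eqref{eq:master} follows as before.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
The convergence theorem for SGDHess follows from two separate estimates, one on
the error of the momentum and one on the decrease of the objective, joined by
the law of cosines. We have not treated the normalized and adaptive algorithms
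of \citet{tran}. Since Lemma~\ref{lem:error} is proved conditionally on the
past, it may also help to shorten the analysis of adaptive learning rates. We do
not know whether the logarithm in \eqref{eq:main} is necessary for the schedule
$\eta_t\propto t^{-1/3}$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:error}}
\begin{proof}
Let $\E_t$ denote expectation given $z_1,\dots,z_t$, which determine $x_t$,
$g_t$ and $x_{t+1}$. Write $\bar u=\E_tu_{t+1}$. The projection $\Pi$ is
non-expansive and fixes $\nabla F(x_{t+1})$, so
\[
  \E_t\|e_{t+1}\|^2\le\E_t\|u_{t+1}-\nabla F(x_{t+1})\|^2
  =\|\bar u-\nabla F(x_{t+1})\|^2+\E_t\|u_{t+1}-\bar u\|^2 .
\]
The bias is $\bar u-\nabla F(x_{t+1})=(1-\alpha_t)(e_t+\delta_t)$, where
\[
  \delta_t=\nabla F(x_t)-\nabla F(x_{t+1})-\nabla^2F(x_{t+1})(x_t-x_{t+1}).
\]
Since $\rho\|g_t\|\le\rho G\le K$, the Taylor bound \eqref{eq:taylor2} gives
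$\|\delta_t\|\le\frac\rho2\eta_t^2\|g_t\|^2\le\frac12\alpha_t\|g_t\|$.
By convexity of the square,
\begin{equation}\label{eq:bias}
  \|\bar u-\nabla F(x_{t+1})\|^2
  \le\bigl((1-\alpha_t)\|e_t\|+\alpha_t\cdot\tfrac12\|g_t\|\bigr)^2
  \le(1-\alpha_t)\|e_t\|^2+\tfrac14\alpha_t\|g_t\|^2 .
\end{equation}
The fluctuation $u_{t+1}-\bar u$ is $1-\alpha_t$ times the Hessian noise applied
to $-\eta_tg_t$, plus $\alpha_t$ times the gradient noise. By
$\|p+q\|^2\le2\|p\|^2+2\|q\|^2$, assumptions \eqref{a:hess} and \eqref{a:G}, and
$8\sigma_H^2\eta_t^2\le\alpha_t$,
\begin{equation}\label{eq:var}
  \E_t\|u_{t+1}-\bar u\|^2
  \le2\sigma_H^2\eta_t^2\|g_t\|^2+2\alpha_t^2G^2
  \le\tfrac14\alpha_t\|g_t\|^2+2\alpha_t^2G^2 .
\end{equation}
Add \eqref{eq:bias} and \eqref{eq:var} and take expectations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
The recursion says that $\alpha_t(a_t-b_t)\le a_t-a_{t+1}$. Multiply by $w_t$
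and sum by parts, setting $w_0=0$ and dropping the term $-w_Ta_{T+1}\le0$:
\[
  \sum\eta_t(a_t-b_t)\le\sum w_t(a_t-a_{t+1})\le\sum(w_t-w_{t-1})a_t
  \le Mw_\tau+\tfrac13\sum\eta_ta_t .
\]
In the last step, the terms with $t\le\tau$ telescope once $a_t$ is replaced by
$M$, and the others have $w_t-w_{t-1}\le\eta_t/3$. Rearranging gives the claim.
\end{proof}

\end{document}
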